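# The exact posterior radius of the Bayesian lasso and related shrinkage priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian lasso with a hyperprior on its global scale is known to miss the minimax rate for sparse normal means. The available lower bound concerns a single signal and excludes only balls of radius $O(\sqrt{\log n})$. We determine the actual posterior radius for global-local priors whose local variances have exponential or stretched exponential tails. The radius is at least of order $n^{1/4}$, uniformly over all true vectors, and this is sharp. For each true vector, either the radius is at least of order $\sqrt n$, or it is governed to first order by an explicit one-dimensional minimization. The same description holds for empirical Bayes. The minimization has a discontinuous phase transition. The Bayesian lasso shrinks a single signal to zero until its size reaches $(3/\sqrt2)n^{1/6}$, at which point the radius jumps from order $n^{1/4}$ to $n^{1/3}$. We give the constants in the sparse phases and the probability of each phase in the critical window.

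## 1. Introduction

Continuous shrinkage priors are a standard tool for inference about many parameters at once. Most are normal scale mixtures, with a global variance shared by all coordinates and a local variance for each [14]. Examples include the Bayesian lasso [13], the normal-gamma prior [10] and the Bayesian bridge [15]. In practice the global variance is learned from the data, so it matters how far the resulting posterior lies from the truth.

For sparse normal means, much is known about priors that work. Suitable point mass mixtures attain the minimax rate [7]. So do suitably calibrated heavy-tailed scale mixtures [20], for which adaptation and constants have also been studied [21, 18].

Less is known about priors that fail. Bhattacharya, Pati, Pillai and Dunson [3, Theorem 3.7] considered the hierarchical Bayesian lasso and a truth with one non-zero entry, much larger than $\sqrt{\log n}$. They showed that the posterior avoids the ball of radius $\sqrt{\log n}$ around the truth. They conjectured the same for local variances with exponential tails, under a mild condition near zero, and asked about empirical Bayes. The published version [4, Theorem 4.2] allows any fixed multiple of this radius and suggests that the real loss is a power of $n$. Stronger bounds are known for a deterministic penalty $\lambda_n=o(\sqrt n)$: at the zero vector, the radius is at least of order $\sqrt n\min(1,1/\lambda_n)$ [6, Theorem 7]. A predictive counterpart is in [16]. These bounds do not say which penalty the data select.

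The idea of locating a learned hyperparameter between deterministic bounds comes from work on Gaussian sequence priors [19, 11]. It was developed in general in [17] and applied to $p$-exponential priors in [2]. Those papers obtain rates. We use the same strategy, but the constants and the transition require a first-order expansion of the marginal likelihood that is uniform in the signal.

We prove the conjecture of [3] for all tails of exponential or stretched exponential order, and we establish the polynomial loss suggested in [4] with its sharp exponent. Neither result needs a condition on the true vector. Our main theorem then gives matching upper and lower bounds, signal by signal, for both hierarchical and empirical Bayes.

## 2. Preliminaries

We observe $y_j=\theta_{0j}+\epsilon_j$ for $1\le j\le n$, with independent standard normal errors. The true vector $\theta_0\in\mathbb R^n$ may change arbitrarily with $n$. We write $\|\cdot\|$ for the Euclidean norm and $l_0[q;n]$ for the vectors with at most $q$ non-zero entries. Put
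$$Z_n=(2n)^{-1/2}\sum_{j=1}^n(\epsilon_j^2-1).$$

The global-local prior is
$$\theta_j\mid\psi,\tau\sim N(0,\tau\psi_j),\qquad \psi_j\sim G,\qquad \tau\sim f,$$
with independence at each level. The law $G$ and the density $f$ are on $(0,\infty)$ and do not depend on $n$. By rescaling $\tau$, we assume $\mathbb E\psi=1$. The Bayesian lasso is $G=\mathrm{Exp}(1)$.

Throughout, $(\tau,\theta)$ denotes a draw from the posterior $\Pi(\cdot\mid y)$. In the empirical Bayes version, $\tau$ is a measurable maximizer of the marginal likelihood over $[0,\infty)$, and $\theta$ is drawn from $\Pi(\cdot\mid y,\tau)$. The symbols $o_P$ and $O_P$ refer to the joint law of the data and this draw. An event holds *with high probability* (w.h.p.) if its joint probability tends to one. The letters $c,C$ denote positive constants that may change from line to line.

We use three conditions.

**(A1) Tail.** There is a non-decreasing function $H$ with $H(0)=0<H(1)$ such that $-\log\mathbb P(\psi\ge u)\sim H(u)$ as $u\to\infty$. For some $K\ge1$ and $\gamma\in(0,1]$,
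$$K^{-1}R^\gamma H(u)\le H(Ru)\le KR\,H(u)\qquad(u>0,\ R\ge1).$$

**(A2) Hyperprior.** As $v\downarrow0$, either $f(v)\asymp v^{a-1}$ for some $a>0$, or $-v\log f(v)\to\beta\in(0,\infty)$. In the first case, and for empirical Bayes, set $\beta=0$.

**(A3) Origin.** For some $R_0>1$ and $u_0>0$, $\mathbb P(\psi\le u/R_0)\le\frac12\mathbb P(\psi\le u)$ for all $u\le u_0$.

Condition (A1) holds whenever $-\log\mathbb P(\psi\ge u)\asymp u^\gamma$ at infinity. Take $H$ equal to this function for large $u$ and proportional to $u^\gamma$ otherwise. Conditions (A1) and (A3) cover gamma and inverse Gaussian local variances, and Weibull local variances of shape at most one.

The hyperpriors of [3, 4] satisfy (A2) with $a=1$. A half-Cauchy prior on $\sqrt\tau$ has $a=1/2$. The gamma prior on the squared penalty in [13] has $\beta>0$.

## 3. Posterior radius of global-local priors

### 3.1 Motivation

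We first display what the results give in the setting of [3]: the Bayesian lasso with $\beta=0$ and one non-zero mean of size $A$.

| Signal size | Squared loss $\lVert\theta-\theta_0\rVert^2$ of a posterior draw |
|---|---|
| $A\le\alpha n^{1/6}$, with $\alpha<3/\sqrt2$ | exact order $\sqrt n$ |
| $A=(3/\sqrt2)n^{1/6}+\xi$ | $\sim n^{2/3}$ with limiting probability $\Phi(\xi/\sqrt2)$, otherwise order $\sqrt n$ |
| $A\sim\frac{2+x^3}{\sqrt{2x}}\,n^{1/6}$, with $x>1$ | $\sim x\,n^{2/3}$ |
| $n^{1/6}\ll A\ll n$ | $\sim(2n^3A^2)^{1/5}$ |
| $A\ge cn$ | exact order $n$ |

Here $\Phi$ is the standard normal distribution function. For comparison, the minimax squared risk is of order $\log n$ [8].

The table reflects a competition: noise favors a small $\tau$, and signals favor a large one. For $v\ge0$, define
$$d_v(x)=\inf_{u\ge0}\Big\{\frac{x^2}{2(1+vu)}+H(u)\Big\},\qquad S(v)=\sum_{j=1}^nd_v(\theta_{0j}).$$
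The quantity $S(v)$ measures the cost of explaining $\theta_0$ at scale $v$. It plays a role like that of the decentering term in a concentration function [1]. For the Bayesian lasso, $H(u)=u$, and $S(v)$ is the value of a noiseless lasso problem:
$$S(v)=\min_{b\in\mathbb R^n}\Big\{\tfrac12\|\theta_0-b\|^2+\sqrt{2/v}\,\|b\|_1\Big\}.$$

For $t>0$, put
$$B(v)=\frac{S(v)}{1+v}+\frac\beta v,\qquad F_t(v)=\frac{tnv^2}4+B(v),\qquad v_n(t)\in\operatorname*{argmin}_{v\ge0}F_t(v).\tag{1}$$
The term $\beta/v$ is omitted when $\beta=0$. Minimizers exist by Lemma 5.1(a,b) below, and any choice may be used. Adding the optimality inequalities for two values of $t$ shows that $v_n(t)$ is non-increasing in $t$. The relevant criterion is $F_1$. The parameter $t$ accounts for near ties between its local minima.

### 3.2 Posterior lower bounds for every signal

**Theorem 3.1.** *Assume (A1)–(A3). If $r_n=o(n^{1/4})$, then the hierarchical posterior satisfies*
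$$\sup_{\theta_0\in\mathbb R^n}\mathbb E_{\theta_0}\Pi(\|\theta-\theta_0\|\le r_n\mid y)\to0.$$
*If $\beta>0$, the same holds for $r_n=(1-\delta)(2\beta)^{1/6}n^{1/3}$ and every $\delta\in(0,1)$.*

*Both bounds are sharp. At $\theta_0=0$, we have $\|\theta\|=O_P(n^{1/4})$ if $\beta=0$, and $\|\theta\|=(1+o_P(1))(2\beta)^{1/6}n^{1/3}$ if $\beta>0$.*

This contains [3, Theorem 3.7] and [4, Theorem 4.2]. It raises their radius from logarithmic to polynomial, and it removes their assumptions on the number and size of the signals.

### 3.3 Exact radius for a class of global-local priors

The next theorem is the main result. It requires neither sparsity nor (A3).

**Theorem 3.2.** *Assume (A1), (A2) and $S(1)=o(n)$. Then $v_n(t)\to0$ for each $t>0$. Parts (i) and (ii) hold for both hierarchical and empirical Bayes.*

*(i) For every $\delta\in(0,1)$ and $M_n\to\infty$, w.h.p.*
$$(1-\delta)\,v_n(1+\delta)-\frac{M_n}{\sqrt n}\le\tau\le(1+\delta)\,v_n(1-\delta)+\frac{M_n}{\sqrt n}.$$

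*(ii) The loss satisfies*
$$\|\theta-\theta_0\|^2=n\tau+2S(\tau)+o_P(n\tau+\sqrt n).$$

*(iii) Suppose that $\beta=0$ and that $\sqrt n\,v_n(t)$ is bounded for some $t<1$. Then $m_n=\|\theta_0\|^2/\sqrt n$ is bounded, and*
$$\|\theta-\theta_0\|^2/\sqrt n=\sqrt n\,\tau+m_n+o_P(1).$$
*The hierarchical posterior of $\sqrt n\,\tau$ is within $o_P(1)$ in total variation of the law with density proportional to*
$$f(x/\sqrt n)\exp\{-(x-m_n-\sqrt2Z_n)^2/4\},\qquad x>0.$$

The remaining signals make the posterior no more accurate, in order, than the posterior under a flat prior.

**Theorem 3.3.** *Assume (A1)–(A3) and $\liminf S(1)/n>0$. For both hierarchical and empirical Bayes, there is $c>0$ such that $\|\theta-\theta_0\|^2\ge cn$ w.h.p. For the Bayesian lasso, also $\|\theta-\theta_0\|^2=O_P(n)$.*

Every sequence of true vectors has a subsequence covered by one of these two theorems.

**Remark 3.4.** We do not identify the constant in Theorem 3.3. If $v_n(t)$ has an asymptotic jump at $t=1$, Theorem 3.2(i) only brackets $\tau$. Theorem 4.2 shows that the outcome can then be random. The form of the limit in part (iii) is familiar for parameters on a boundary [5]. See also [9] on the choice of global-scale priors.

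## 4. A phase transition for sparse signals

We now solve (1). In this section $H(u)=\rho u^\gamma$ with $\rho>0$, $\beta=0$, and $1\le q=o(n)$. Define
$$\sigma_n=(q/n)^{1/(2+\gamma)},\qquad p=\frac{2\gamma}{1+\gamma},\qquad \nu=\min_{s>0}\Big\{\frac1{2s}+\rho s^\gamma\Big\},$$
and
$$\chi(s)=(2\rho\gamma s^\gamma)^{1/(2+\gamma)},\qquad \alpha(s)=\frac{(1+s)\chi(s)}{\sqrt s},\qquad s_*=\frac{2-\gamma}{2\gamma},\qquad \alpha_*=\alpha(s_*).$$
The function $\alpha(\cdot)$ increases from $\alpha_*$ to infinity on $[s_*,\infty)$.

**Theorem 4.1.** *Let $\theta_0\in l_0[q;n]$. The following hold for both hierarchical and empirical Bayes.*

*(i) Suppose $\max_j|\theta_{0j}|\le\alpha\sigma_n^{-\gamma/2}$ for a fixed $\alpha<\alpha_*$. Then*
$$\sum_{j:\,\theta_{0j}\ne0}\theta_j^2=o_P(q).$$
*If $\|\theta_0\|^2/\sqrt n\to\infty$, then $\|\theta-\theta_0\|^2=(2+o_P(1))\|\theta_0\|^2$. If $\|\theta_0\|^2=O(\sqrt n)$, then Theorem 3.2(iii) applies.*

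*(ii) Suppose $\theta_0$ has $q$ entries of common absolute value $(\alpha(s)+o(1))\sigma_n^{-\gamma/2}$ for a fixed $s>s_*$. Then*
$$\|\theta-\theta_0\|^2=(\chi(s)+o_P(1))\,n\sigma_n.$$

*(iii) Let $v_*=\big(p\nu\sum_j|\theta_{0j}|^p/n\big)^{2/(4+p)}$. If $v_*\to0$ and $v_*/\sigma_n\to\infty$, then*
$$\|\theta-\theta_0\|^2=(1+o_P(1))\,nv_*.$$

For the Bayesian lasso, $\rho=\gamma=p=1$, $\nu=\sqrt2$ and $\alpha_*=3/\sqrt2$. Signals below the threshold $(3/\sqrt2)(n/q)^{1/6}$ are therefore shrunk to zero. Just above the threshold, the squared loss is about $n^{2/3}q^{1/3}$. In part (iii) it is $(2n^3\|\theta_0\|_1^2)^{1/5}$.

For one signal, the transition takes place in a window of bounded width.

**Theorem 4.2.** *Consider the hierarchical Bayesian lasso with $\beta=0$. Let $\theta_0=(A,0,\dots,0)$, where $A=(3/\sqrt2)n^{1/6}+\xi_n$ and $\xi_n=o(n^{1/6})$. Put $W_n=\xi_n+\epsilon_1+Z_n$.*

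*On $\{W_n>0\}$, we have $\|\theta-\theta_0\|^2=(1+o_P(1))n^{2/3}$. On $\{W_n<0\}$, the squared loss has exact order $\sqrt n$ in probability. Moreover, $\mathbb P(W_n>0)=\Phi(\xi_n/\sqrt2)+o(1)$.*

## 5. Proofs of the results in Sections 3 and 4

Define
$$g(s,z)=(1+s)^{-1/2}\exp\Big\{\frac{z^2s}{2(1+s)}\Big\},\qquad \ell_v(z)=\log\mathbb E\,g(v\psi,z),\qquad D_v(z)=\frac{z^2}2-\ell_v(z).$$
Given $\tau=v$, an observation has marginal density $(2\pi)^{-1/2}e^{-D_v(z)}$, where
$$e^{-D_v(z)}=\mathbb E\big[(1+v\psi)^{-1/2}e^{-z^2/\{2(1+v\psi)\}}\big].$$
The marginal likelihood is proportional to $e^{L(v)}$, with $L(v)=\sum_j\ell_v(y_j)$.

Given $y$ and $\tau=v$, the pairs $(\psi_j,\theta_j)$ are independent. The variable $\psi_j$ has density $g(v\psi,y_j)e^{-\ell_v(y_j)}$ with respect to $G$, and
$$\theta_j\mid\psi_j\sim N(\kappa_jy_j,\kappa_j),\qquad \kappa_j=\frac{v\psi_j}{1+v\psi_j}.$$
Write $\mathbb E_{v,z}$ for expectation under this law when $y_j=z$.

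Jensen's inequality and the bound $g\le e^{z^2/2}$ give
$$-\frac v2+\frac{z^2}2\max\{0,v-v^2\mathbb E\psi^2\}\le\ell_v(z)\le\frac{z^2}2.\tag{2}$$
Let $h(v)=H(1/v)$ and $h(0)=\infty$. By (A1), for $v>0$,
$$H(u)\ge K^{-1}h(v)\min(1,vu),\qquad cv^{-\gamma}\le h(v)\le C/v\quad\text{if }v\le1.\tag{3}$$

We need two lemmas about a single coordinate. They are proved in the Appendix.

**Lemma 5.1.** *Assume (A1).*

*(a) $\min\{x^2/4,h(v)\}\le d_v(x)\le x^2/2$, and $d_v(x)=x^2/2$ if $x^2\le h(v)/K$. Also $d_1(x)\to\infty$ as $|x|\to\infty$.*

*(b) $d_w\le d_v\le(w/v)d_w$ for $0<v\le w$. The function $\sqrt{2d_v(x)}$ is 1-Lipschitz and non-decreasing in $|x|$.*

*(c) For each $\eta\in(0,1]$ there is $R_\eta>1$ such that $d_{R_\eta w}(x)\le d_w(x)/2$ whenever $x^2>\eta h(w)$.*

*(d) For each $\delta>0$ there is $C_\delta$ such that, for $v\in[0,1]$ and all real $x,z$,*
$$|D_v(x+z)-d_v(x)|\le\delta d_v(x)+C_\delta(1+z^2).$$

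**Lemma 5.2.** *Assume (A1). There is a polynomial $Q$ of degree at most four, with $\mathbb EQ(\epsilon_1)=-1/4$, such that (a) and (b) hold for $v\in[0,1]$ and $z^2\le h(v)/K$.*

*(a) $\ell_v(z)\le Cvz^2$ and $|\ell_v(z)-v(z^2-1)/2-v^2Q(z)|\le Cv^3(1+z^6)$.*

*(b) $|\mathbb E_{v,z}\theta_j|\le Cv|z|$, $\ |\mathbb E_{v,z}\theta_j^2-v|\le Cv^2(1+z^2)$ and $\mathbb E_{v,z}\theta_j^4\le Cv^2$.*

*(c) For all $v\ge0$ and all $z$, $\mathbb E_{v,z}(\theta_j-z)^2\le1+2D_v(z)$.*

Put $m=4+6/\gamma$. For $0<w\le1$, (3) gives
$$1+z^4\le Cw^3(1+|z|^m)\qquad\text{whenever }z^2>h(w)/(4K).\tag{4}$$
Now let $v\le w\le1$, $0<\eta\le1/(4K)$ and $x^2\le\eta h(w)$. For every $z$,
$$\Big|\ell_v(x+z)-\frac v2\{(x+z)^2-1\}-v^2Q(z)\Big|\le C\big\{\eta wx^2+w^2|x|(1+|z|^3)+w^3(1+|z|^m)\big\},\tag{5}$$
with $C$ independent of $\eta$. If $z^2\le h(w)/(4K)$, this follows from Lemma 5.2(a), the bound $wx^2\le C\eta$, and
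$$|Q(x+z)-Q(z)|\le C\{|x|(1+|z|^3)+x^4\}.$$
Otherwise $x^2\le z^2$. The left side of (5) is then at most $C(1+z^4)$ by (2), and (4) applies.

### 5.1 Expansions of the likelihood and the loss

Order the coordinates so that $|\theta_{01}|\ge\dots\ge|\theta_{0n}|$, and put $T_k=\sum_{j>k}\theta_{0j}^2$. Uniformly in $0\le k\le n$,
$$\sum_{j\le k}(1+|\epsilon_j|^m)=O_P(k),\qquad \sum_{j>k}\theta_{0j}\epsilon_j=O_P\{(1+T_k)^{3/4}\}.\tag{6}$$
The first bound follows from the strong law. The sums in the second have the joint law of a Brownian motion $\mathcal B$ at the times $T_k$, and $\sup_t|\mathcal B(t)|/(1+t)^{3/4}$ is almost surely finite.

Let $u_n=\max\{v_n(2),n^{-1/2}\}$. For $\eta\in(0,1/(4K)]$, define
$$k=k(w,\eta)=\#\{j:\theta_{0j}^2>\eta h(w)\},\qquad U=\sum_{j\le k}d_w(\theta_{0j}).$$
By Lemma 5.1(a), $d_v(\theta_{0j})=\theta_{0j}^2/2$ for $j>k$ and $v\le w$. In particular, $S(w)=U+T_k/2$.

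The next lemma takes the place of a sparsity assumption. Optimality of $v_n(2)$ forces the large coordinates to be few at every larger scale.

**Lemma 5.3.** *For $u_n\le w\le1$,*
$$S(w)\le12nw,\qquad \beta/w\le4nw^2,\qquad U\le C_\eta nw^2,\qquad k\le C_\eta nw^{2+\gamma}.$$

*Proof.* The function $B$ is non-increasing, and $v_n(2)$ minimizes $F_2$. Hence, for $R\ge1$,
$$B(w)-B(Rw)\le B(v_n(2))-B(Rw)\le nR^2w^2/2.$$
For $R=2$, the left side is at least $wS(w)/6+\beta/(2w)$. This gives the first two bounds. For $R=R_\eta$, it is at least $\{S(w)-S(Rw)\}/2\ge U/4$, by Lemma 5.1(c). Finally, $U\ge k\eta h(w)/4$ by Lemma 5.1(a), and (3) gives the bound on $k$. ∎

Fix a deterministic sequence $w_n\to0$. The next two propositions hold uniformly over
$$0\le v\le w,\qquad u_n\le w\le w_n,$$
with $v>0$ if $\beta>0$. Put $\tilde L=L$ if $\beta=0$, and $\tilde L=L+\log f$ if $\beta>0$.

**Proposition 5.4.** *With $\Delta=B(v)-B(w)\ge0$,*
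$$\tilde L(w)-\tilde L(v)=\Delta-\frac n4(w^2-v^2)+(w-v)\sqrt{n/2}\,Z_n+o_P(\Delta+nw^2).$$

*Proof.* Fix $\eta$. Lemma 5.3 gives $T_k\le24nw$. Sum (5) over $j>k$, using Cauchy–Schwarz for its middle term. This gives
$$\begin{aligned}\sum_{j>k}(\ell_w-\ell_v)(y_j)={}&\frac{w-v}2\Big\{T_k+2\sum_{j>k}\theta_{0j}\epsilon_j+\sum_{j>k}(\epsilon_j^2-1)\Big\}\\&+(w^2-v^2)\sum_{j>k}Q(\epsilon_j)+O(\eta nw^2)+O_P(nw^{5/2}).\end{aligned}$$
By (6), the cross term contributes $O_P\{w(nw)^{3/4}\}$. This is $o_P(nw^2)$ because $nw\ge\sqrt n$. Extending the other two random sums to all $j$ costs $O_P(wk)=o_P(nw^2)$. Also $\sum_jQ(\epsilon_j)=-n/4+O_P(\sqrt n)$. The display therefore equals
$$\frac{w-v}2T_k-\frac n4(w^2-v^2)+(w-v)\sqrt{n/2}\,Z_n+O(\eta nw^2)+o_P(nw^2).\tag{7}$$

Next, write $\Delta$ as a sum of three non-negative terms:
$$\Delta=\frac{S(v)-S(w)}{1+v}+\frac{(U+T_k/2)(w-v)}{(1+v)(1+w)}+\beta\Big(\frac1v-\frac1w\Big).$$
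It follows that $S(v)-S(w)\le2\Delta$ and, by Lemma 5.3, that
$$\Delta=S(v)-S(w)+\frac{w-v}2T_k+\beta\Big(\frac1v-\frac1w\Big)+o(\Delta+nw^2).\tag{8}$$

For the large coordinates, $\ell_w-\ell_v=D_v-D_w$. Lemma 5.1(d) and (6) give
$$\Big|\sum_{j\le k}(\ell_w-\ell_v)(y_j)-\{S(v)-S(w)\}\Big|\le2\delta(\Delta+U)+C_\delta O_P(k).\tag{9}$$
Here $U\le C_\eta nw^2$ and $k=o(nw^2)$.

If $\beta>0$, then $\log f(w)-\log f(v)=\beta(1/v-1/w)+o(1/v)$, and $\beta/v\le\Delta+4nw^2$. Combine this with (7)–(9). Choosing first $\eta$ and then $\delta$ small makes the total error an arbitrarily small multiple of $\Delta+nw^2$, w.h.p. ∎

**Proposition 5.5.** *We have*
$$\mathbb E\Big[\,\big|\|\theta-\theta_0\|^2-nv-2S(v)\big|\ \Big|\ y,\tau=v\Big]\le O_P(nw^{3/2})+C\{S(v)-S(w)\}.$$

*Proof.* Take $\eta=1/(4K)$. The quantity inside the absolute value is the sum of the conditionally independent variables
$$X_j=(\theta_j-\theta_{0j})^2-v-2d_v(\theta_{0j}).$$

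Let $J=\{j>k:\epsilon_j^2\le h(w)/(4K)\}$. For $j\in J$, we have $y_j^2\le h(v)/K$ and $X_j=\theta_j^2-v-2\theta_{0j}\theta_j$. Lemma 5.2(b) gives
$$|\mathbb E_{v,y_j}X_j|\le C\{w^2(1+y_j^2)+w|\theta_{0j}y_j|\},\qquad \operatorname{Var}_{v,y_j}X_j\le C(w^2+w\theta_{0j}^2).$$
Now $T_k\le24nw$ and $\sum_{j>k}y_j^2=O_P(n)$. By Cauchy–Schwarz, $\sum_{j\in J}X_j$ has conditional mean $O_P(nw^{3/2})$. Its conditional standard deviation is at most $C\sqrt n\,w\le Cnw^{3/2}$.

For every $j$, Lemmas 5.2(c) and 5.1(d) give
$$\mathbb E_{v,y_j}|X_j|\le C\{d_v(\theta_{0j})+1+\epsilon_j^2\}.$$
If $j>k$ and $j\notin J$, then $\theta_{0j}^2\le\epsilon_j^2$. By (4), these coordinates contribute $O_P(nw^3)$. The coordinates $j\le k$ contribute at most $C\{S(v)-S(w)+U\}+O_P(k)$. Lemma 5.3 completes the proof. ∎

### 5.2 Proof of Theorem 3.2

For fixed $w\in(0,1)$, Lemma 5.1(b) gives
$$tn\,v_n(t)^2/4\le F_t(w)\le tnw^2/4+\{S(1)+\beta\}/w.$$
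Thus $\limsup v_n(t)\le w$, and so $v_n(t)\to0$.

**The scale tends to zero.** Fix $v_0>0$. The variable $|y_j|$ stochastically dominates $|N(0,1)|$. Quantile coupling therefore gives independent half-normal variables $z_j\le|y_j|$. Since $D_v(z)$ increases with $|z|$, we have $D_v(y_j)\ge D_v(z_j)$ for all $v$.

The number $\mathbb ED_v(z_1)-1/2$ is the Kullback–Leibler divergence from $N(0,1)$ to a law of variance $1+v$. It is positive and continuous for $v>0$. By (2), the uniform law of large numbers applies on compact sets of $v$. Moreover, $D_v(z)\ge D_v(0)\to\infty$ as $v\to\infty$. Hence, for some $c_0>0$, w.h.p.
$$\inf_{v\ge v_0}\sum_jD_v(y_j)\ge n(1/2+2c_0).$$

Choose a fixed $w<\min(c_0,v_0/2,1/2)$ with $f>0$ on $(0,2w]$. Lemma 5.1(a) gives $\sum_j\min(\theta_{0j}^2,1)\le CS(1)=o(n)$. For $v\in[w,2w]$, use $D_v(y_j)\le y_j^2/2+w$ when $|\theta_{0j}|\le1$. For the other $o(n)$ coordinates, use
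$$D_v(y_j)\le2d_1(\theta_{0j})/w+C(1+\epsilon_j^2).$$
Together these give $\sum_jD_v(y_j)\le n(1/2+w)+o_P(n)$, uniformly on $[w,2w]$.

The likelihood on $[w,2w]$ thus exceeds its supremum on $[v_0,\infty)$ by an exponential factor. So $\tau=o_P(1)$ for both procedures. We may choose $w_n\to0$, as slowly as needed, with $\tau\le w_n$ w.h.p.

**Part (i).** We may assume $M_n=o(\sqrt n)$. Put $v_-=v_n(1+\delta)$ and $v_+=v_n(1-\delta)$, so that $v_n(2)\le v_-\le v_+$. Near zero, the posterior density of $\tau$ is proportional to $e^{\tilde L(v)}$ times a function of order $v^{a-1}$, where we take $a=1$ if $\beta>0$. For $w\ge M_n/\sqrt n$, the term containing $Z_n$ in Proposition 5.4 is $o_P(nw^2)$.

The lower bound is trivial unless $v_-\ge M_n/\sqrt n$. In that case, take $v\le(1-\delta)v_-$ and $w\in[v_-,v_-+n^{-1/2}]$. Optimality of $v_-$ gives
$$\Delta\ge B(v)-B(v_-)\ge(1+\delta)n(v_-^2-v^2)/4.$$
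Also $v_-^2-v^2\ge\delta v_-^2$ and $w\sim v_-$. By Proposition 5.4, w.h.p.
$$\tilde L(w)-\tilde L(v)\ge\delta^2nv_-^2/5$$
for all such $v$ and $w$. No such $v$ can maximize $\tilde L$. Their hierarchical posterior mass is at most $C\sqrt n\,v_-\exp(-\delta^2nv_-^2/5)$, which tends to zero.

For the upper bound, take $(1+\delta)v_++M_n/\sqrt n\le w\le w_n$ and $v\in[v_++n^{-1/2},v_++2n^{-1/2}]$. Optimality of $v_+$ gives
$$\Delta\le B(v_+)-B(w)\le(1-\delta)n(w^2-v_+^2)/4.$$
Also $w^2-v_+^2\ge\delta w^2/2$ and $v^2-v_+^2\le4w/\sqrt n=o(w^2)$. Thus w.h.p.
$$\tilde L(w)-\tilde L(v)\le-\delta^2nw^2/9$$
for all such $v$ and $w$. This excludes a maximizer of $\tilde L$ among these $w$. Since $1\le w/v\le\sqrt n\,w$, their posterior mass is at most
$$C\int_{M_n}^\infty x^ae^{-\delta^2x^2/9}\,dx\to0.$$

**Part (ii).** Choose $w_n\ge u_n$ as above, and apply (i) with $\delta=1/2$ and $M_n=\min(\log n,w_n^{-1/4})$. W.h.p. $\tau\ge v_n(2)/2-M_n/\sqrt n$. Hence $w=\max(\tau,u_n)$ satisfies $w\le2\tau+2M_n/\sqrt n$, and
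$$nw^{3/2}\le\sqrt{w_n}\,(2n\tau+2M_n\sqrt n)=o(n\tau+\sqrt n).$$

The difference $S(\tau)-S(w)$ vanishes unless $\tau<u_n$ and $k(u_n,1/(4K))\ge1$. In that case Lemma 5.3 gives $u_n\ge cn^{-1/(2+\gamma)}$, so $u_n=v_n(2)$ and $\tau\ge u_n/3$ for large $n$. Lemma 5.1(b) then gives $S(\tau)-S(w)\le2U\le Cnw^2$. Now apply Proposition 5.5 with $v=\tau$, and Markov's inequality conditionally on $(y,\tau)$.

**Part (iii).** Part (i) with $\delta=1-t$ shows that $\sqrt n\,\tau=O_P(1)$. Fix $M$ large enough that $w=M/\sqrt n\ge u_n$. For large $n$, Lemma 5.3 gives $k=0$. Hence $S(v)=\|\theta_0\|^2/2=O(\sqrt n)$ on $[0,w]$, and (ii) gives the formula for the loss.

Proposition 5.4 now gives, uniformly for $0\le x\le M$,
$$L(x/\sqrt n)=x(m_n+\sqrt2Z_n)/2-x^2/4+o_P(1).$$
The two laws in (iii), conditioned on $(0,M]$, are therefore $o_P(1)$ apart in total variation. The posterior is tight in probability. So is the comparison law, by (A2), the integrability of $f$ and the bound $m_n+\sqrt2Z_n=O_P(1)$. Letting $M\to\infty$ finishes the proof. ∎

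### 5.3 Proof of Theorem 3.3

Suppose $S(1)\ge bn$ for a fixed $b>0$. We first show that $\tau$ stays away from zero.

For all sufficiently small fixed $v_0$ and all $x$,
$$2\,\mathbb Ed_{v_0}(x+\epsilon_1)\ge1-b/4+d_1(x)/2.$$
If $d_1(x)\ge2$, this follows from monotonicity and $\mathbb P(|x+\epsilon_1|\ge|x|)\ge1/2$. The remaining $x$ form a bounded set. On that set, the left side tends uniformly to $1+x^2$ as $v_0\downarrow0$, by Lemma 5.1(a).

Thus $Y=2\sum_jd_{v_0}(y_j)$ has mean at least $n(1+b/4)$. By Lemma 5.1(b), $\sqrt Y$ is a 1-Lipschitz function of $y$. The Gaussian Poincaré inequality gives $\operatorname{Var}\sqrt Y\le1$. Hence $Y\ge n(1+b/5)$ w.h.p.

Fix $\delta>0$ with $(1-\delta)(1+b/5)>1$. Choose $R\ge R_{1/K}$ large, and then $v_0$ small. We claim that, for $v\le v_0$, $w\in[Rv_0,2Rv_0]$ and all $z$,
$$\ell_w(z)-\ell_v(z)\ge\frac w2\{2(1-\delta)d_{v_0}(z)-1\}.\tag{10}$$
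If $z^2\le h(v_0)/K$, then (2) and Lemma 5.2(a) bound the left side below by
$$\frac w2\{z^2(1-w\mathbb E\psi^2-C/R)-1\},$$
which suffices. Otherwise, Lemma 5.1(b–d) bounds it below by
$$0.9\,d_{v_0}(z)-1.1\,d_{v_0}(z)/2-C.$$
This is at least $d_{v_0}(z)/4$, because $d_{v_0}(z)\ge h(v_0)/(4K)$ is large. As we may take $w\le1/4$, (10) follows.

Summing (10) gives $L(w)-L(v)\ge cn$ w.h.p., uniformly in these $v$ and $w$. The interval $[Rv_0,2Rv_0]$ has positive prior mass. So $\tau>v_0$ w.h.p. for both procedures.

Now condition on $y$ and $\tau=v>v_0$, and put $u=\min(u_0,1/v)$. Every value of $g(v\psi,y_j)$ on $(u/R_0,u]$ is at least $2^{-1/2}$ times every value on $(0,u/R_0]$. By (A3), the conditional probability that $\psi_j>u/R_0$ is at least $1/(1+\sqrt2)$. On that event $v\psi_j>\min(v_0u_0,1)/R_0$, so $\kappa_j\ge\kappa_0$ for a constant $\kappa_0>0$.

A normal variable lies at least one standard deviation from any given point with probability greater than $0.3$. The events $|\theta_j-\theta_{0j}|\ge\sqrt{\kappa_0}$ are thus conditionally independent, each with probability at least $0.12$. Hoeffding's inequality gives the lower bound.

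For the Bayesian lasso, the conditional density of $\theta_j$ is proportional to $\exp\{-(x-y_j)^2/2-\lambda|x|\}$, with $\lambda^2=2/v\le2/v_0$. Integration by parts gives
$$\mathbb E_{v,y_j}(\theta_j-y_j)^2\le1+\lambda\,\mathbb E_{v,y_j}|\theta_j-y_j|.$$
So $\mathbb E_{v,y_j}(\theta_j-y_j)^2\le2+\lambda^2$. Markov's inequality and $\|\epsilon\|^2=O_P(n)$ give the upper bound. ∎

### 5.4 Proof of Theorem 3.1

It suffices to treat an arbitrary sequence of true vectors, and we may pass to subsequences. By Theorem 3.3, we may assume $S(1)=o(n)$.

Suppose $\beta>0$. Since $S(v)/(1+v)$ is non-increasing, $F_t$ is strictly decreasing below $\{2\beta/(tn)\}^{1/3}$. Thus $v_n(t)\ge\{2\beta/(tn)\}^{1/3}$, with equality at $\theta_0=0$. Theorem 3.2(i,ii) gives both the bound and its sharpness.

Suppose $\beta=0$. By Theorem 3.2(ii), it is enough to show that $\sqrt n\,\tau>b_n$ w.h.p. for every positive sequence $b_n\to0$. If $\sqrt n\,u_n\to\infty$, this follows from Theorem 3.2(i). If $\sqrt n\,u_n$ is bounded, Proposition 5.4 gives $L(v)-L(w)\le O_P(1)$, uniformly for $v\le u_n\le w\le2u_n$. Therefore
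$$\Pi(\tau\le b_n/\sqrt n\mid y)=O_P(b_n^a),$$
as required. At $\theta_0=0$ we have $v_n(t)=0$, and Theorem 3.2 gives $\|\theta\|^2=O_P(\sqrt n)$. ∎

### 5.5 Proof of Theorem 4.1

Write $\sigma=\sigma_n$. Then $n\sigma^2=q\sigma^{-\gamma}$ and $n^{-1/2}\ll\sigma\ll1$. In (i) and (ii), $\|\theta_0\|^2=O(n\sigma^2)$. Hence Theorem 3.2 applies, and comparison with $F_t(0)$ gives $v_n(t)=O(\sigma)$.

For $q$ signals of size $\alpha\sigma^{-\gamma/2}$, the function $F_t(\sigma x)/(n\sigma^2)$ converges uniformly on compact sets to the continuous function
$$\Psi_t(x)=\frac{tx^2}4+\min_{s\ge0}\Big\{\frac{\alpha^2}{2(1+s)}+\rho(s/x)^\gamma\Big\},\qquad \Psi_t(0)=\frac{\alpha^2}2.$$
We minimize jointly in $x$ and $s$. Put $r=2\gamma/(2+\gamma)$. For fixed $s$, the best $x$ is $t^{-1/(2+\gamma)}\chi(s)$. This leaves
$$\varphi(s)=\frac{\alpha^2}{2(1+s)}+\frac{t^{r/2}\chi(s)^2}{2r}.$$
Direct calculation gives
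$$\varphi(s)-\varphi(0)=\frac{s}{2(1+s)}\Big\{t^{r/2}\frac{\chi(s)^2(1+s)}{rs}-\alpha^2\Big\},\qquad \varphi'(s)=\frac{t^{r/2}\alpha(s)^2-\alpha^2}{2(1+s)^2}.$$
The ratio $\chi(s)^2(1+s)/(rs)$ is proportional to $s^{r-1}(1+s)$. Its minimum is $\alpha_*^2$, attained at $s_*=(1-r)/r$.

If $\alpha^2<t^{r/2}\alpha_*^2$, the unique minimizer of $\Psi_t$ is therefore zero. If the inequality is reversed, $\varphi$ is minimized at a positive point. Since $\alpha(\cdot)$ first decreases and then increases, that point is the larger root of $t^{r/2}\alpha(s)^2=\alpha^2$. It is unique and continuous in $t$.

**Part (i).** The quantity $x^2/2-d_v(x)/(1+v)$ vanishes at $x=0$ and is non-decreasing in $|x|$, as a supremum of non-decreasing functions of $x^2$. So $F_t(v)-F_t(0)$ is at least its value for $q$ signals of size $\alpha\sigma^{-\gamma/2}$. For $t$ near one, it follows that $v_n(t)=o(\sigma)$.

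By Lemma 5.1(a), $S(v)=\|\theta_0\|^2/2$ on $[0,c\sigma]$. Differentiating $F_t$ shows that $v_n(t)$ solves
$$tnv(1+v)^2=\|\theta_0\|^2.$$
Theorem 3.2 now gives the statements about the loss, and also $\tau=o_P(\sigma)$.

In particular, w.h.p. $\theta_{0j}^2\le h(\tau)/(4K)$ for all $j$. Use Lemma 5.2(b) when $\epsilon_j^2\le h(\tau)/(4K)$. Otherwise use $\mathbb E_{\tau,y_j}\theta_j^2\le1+y_j^2$ and (4). In both cases,
$$\mathbb E_{\tau,y_j}\theta_j^2\le C\tau(1+|\epsilon_j|^m).$$
Summing over the support proves the remaining claim.

**Part (ii).** For $t$ near one, $v_n(t)/\sigma$ converges to the unique minimizer of $\Psi_t$. This minimizer tends to $\chi(s)$ as $t\to1$. Theorem 3.2(i) gives $\tau/\sigma\to\chi(s)$ in probability. Since $S(\tau)=O(n\sigma^2)$, Theorem 3.2(ii) gives the claim.

**Part (iii).** The inequalities $(1+s)^\gamma-1\le s^\gamma$ and $1/(1+s)\le1/s$ give
$$\nu|x|^pv^{-p/2}-\rho v^{-\gamma}\le d_v(x)\le\nu|x|^pv^{-p/2}.$$
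Thus $S(1)=o(n)$. Since $qv_*^{-\gamma}=o(nv_*^2)$, we also have
$$\frac{F_t(v_*x)}{nv_*^2}\to\frac{tx^2}4+\frac{x^{-p/2}}p$$
locally uniformly on $(0,\infty)$. Monotonicity of $B$ keeps the minimizers away from $x=0$, and the quadratic term keeps them bounded. Hence $v_n(t)/v_*\to t^{-2/(4+p)}$. By Theorem 3.2(i), $\tau/v_*\to1$ in probability. Then $S(\tau)=O_P(nv_*^2)$, and Theorem 3.2(ii) applies. ∎

### 5.6 Proof of Theorem 4.2

Let $N=n^{1/6}$ and $\alpha_*=3/\sqrt2$. Comparison with $F_t(0)$ gives $v_n(t)\le A\sqrt{2/(tn)}$. By Theorem 3.2(i), $\tau\le4/N^2$ w.h.p. Applying (5) with $x=0$ gives, uniformly for $v\le4/N^2$,
$$\sum_{j\ge2}\ell_v(y_j)=v\sqrt{n/2}\,Z_n-nv^2/4+O_P(1).\tag{11}$$
Let $I_0$ and $I_1$ be the integrals of $e^{L(v)}f(v)$ over $N^2v\in(0,1/5]$ and $N^2v\in(1/5,4]$, respectively.

On the first interval, w.h.p. $y_1^2\le5N^2\le1/v$. Here $K=1$, so (2) and Lemma 5.2(a) give $\ell_v(y_1)=O(1)$. By (11), $\log I_0=O_P(\log n)$. Under the posterior restricted to this interval, $\sqrt n\,\tau=O_P(1)$.

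For the second interval, write $d=d_v(z)$. The integrand in
$$e^{-D_v(z)}=\int_0^\infty(1+vu)^{-1/2}\exp\Big\{-\frac{z^2}{2(1+vu)}-u\Big\}\,du$$
is at most $\min(e^{-d},e^{-u})$. It is at least $(2+d)^{-1/2}e^{-d-1}$ on $[u',u'+1]$, where $u'\le d$ attains the infimum defining $d$. Hence $|D_v(z)-d|\le1+\log(2+d)$. Evaluating $d$ gives
$$\ell_v(y_1)=\tfrac12\big(|y_1|-\sqrt{2/v}\big)_+^2+O_P(\log n).$$

Put $b(x)=(\alpha_*-\sqrt{2/x})_+$ and $\Lambda_n=N(1+|\xi_n|)=o(N^2)$. Combining the last display with (11), uniformly for $x\in[1/5,4]$,
$$L(x/N^2)=N^2\Big\{\frac{b(x)^2}2-\frac{x^2}4\Big\}+N\Big\{(\xi_n+\epsilon_1)b(x)+\frac{xZ_n}{\sqrt2}\Big\}+o_P(\Lambda_n).$$
The first bracket is non-positive and vanishes only at $x=1$. This follows from $x+2/\sqrt x\ge3$, in which equality holds only at $x=1$. For $|x-1|\le1/N$, that bracket is $O(N^{-2})$. The second bracket equals $W_n/\sqrt2$ at $x=1$.

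It follows that the posterior restricted to the second interval concentrates at $N^2\tau=1$, and that
$$\log(I_1/I_0)=NW_n/\sqrt2+o_P(\Lambda_n).$$
Finally, $\epsilon_1+Z_n$ converges in law to $N(0,2)$. This gives the stated probability. It also shows that $|W_n|/(1+|\xi_n|)$ is bounded away from zero in probability. The sign of $W_n$ therefore decides which interval carries the posterior.

Since $S(\tau)\le A^2/2=o(\sqrt n)$, Theorems 3.2(ii) and 3.1 complete the proof. ∎

## Appendix

### Proof of Lemma 5.1

The case $v=0$ is immediate, since $d_0(x)=D_0(x)=x^2/2$. Let $v>0$.

(a) Taking $u=0$ gives the upper bound. Separating the cases $vu\le1$ and $vu>1$ gives the lower bound. If $x^2\le h(v)/K$, then (3) gives $x^2vu/\{2(1+vu)\}\le H(u)$, so $u=0$ is optimal. Finally, $d_1(x)\ge\min\{x^2/(2+2|x|),H(|x|)\}$, which tends to infinity.

(b) Use $1\le(1+wu)/(1+vu)\le w/v$. The function $\sqrt{2d_v(x)}$ is the infimum over $u$ of $\{x^2/(1+vu)+2H(u)\}^{1/2}$. Each of these functions is 1-Lipschitz and non-decreasing in $|x|$.

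(c) Fix $u\ge0$, and put $V=x^2/\{2(1+wu)\}+H(u)$. By (a), $V\ge\eta h(w)/4$. For $R\ge8$, let $u'=(8/R)\max(u,1/w)$. Then $1+Rwu'\ge4(1+wu)$, and (A1) gives
$$H(u')\le K(8/R)^\gamma\max\{H(u),h(w)\}\le\frac{4K}\eta(8/R)^\gamma V.$$
This is at most $V/4$ for large $R$. Hence $d_{Rw}(x)\le V/2$, and we take the infimum over $u$.

(d) The estimate expresses the standard principle that a large observation is explained by one large latent variable, as in large deviations for stretched exponential tails [12].

Let $\bar G(u)=\mathbb P(\psi\ge u)$. Since $\mathbb P\{\bar G(\psi)\le s\}\le s$, we have $\mathbb E\bar G(\psi)^{-t}<\infty$ for $t<1$. By (A1),
$$\mathbb E\big[(1+\psi)^ie^{tH(\psi)}\big]<\infty\qquad(i\ge0,\ t<1).\tag{12}$$
For $t\in(0,1)$, the definition of $d_v$ gives $e^{-D_v(z)}\le e^{-td_v(z)}\,\mathbb Ee^{tH(\psi)}$. Thus $D_v\ge td_v-C_t$.

In the other direction, for $v\le1$ and any $u\ge0$,
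$$e^{-D_v(z)}\ge e^{-z^2/\{2(1+vu)\}}\,\mathbb E\big[(1+\psi)^{-1/2};\psi\ge u\big].$$
By Hölder's inequality and (12), the last expectation is at least $c_\delta\bar G(u)^{1+\delta/2}$. By (A1), this is at least $c'_\delta e^{-(1+\delta)H(u)}$. Optimizing over $u$ gives $D_v\le(1+\delta)d_v+C_\delta$.

Finally, the Lipschitz bound in (b) gives $|d_v(x+z)-d_v(x)|\le\delta d_v(x)+C_\delta z^2$. Combining the three bounds, with $\delta$ reduced as needed, proves (d). ∎

### Proof of Lemma 5.2

Let $0<v\le1$ and $z^2\le h(v)/K$. By (3), $\zeta=v(1+z^2)$ is bounded. Also, for $0\le s\le v\psi$,
$$g(s,z)\le\exp\{z^2\min(1,v\psi)/2\}\le e^{H(\psi)/2}.$$
The first three derivatives of $\log g$ in $s$ are bounded by $C(1+z^2)$. Therefore
$$|\partial_s^ig(s,z)|\le C(1+z^2)^ie^{H(\psi)/2}\qquad(0\le s\le v\psi,\ i\le3).\tag{13}$$

(a) We have $g(v\psi,z)\le1+(vz^2/2)\psi e^{H(\psi)/2}$. Taking expectations and using (12) gives the first bound. Taylor's theorem, (12) and (13) give
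$$e^{\ell_v(z)}=1+\frac v2(z^2-1)+\frac{v^2\mathbb E\psi^2}8(z^4-6z^2+3)+O(\zeta^3).$$
By (2), this is at least $e^{-1/2}$. Expanding the logarithm proves the second bound with
$$Q(z)=\frac{\mathbb E\psi^2\,(z^4-6z^2+3)-(z^2-1)^2}8.$$
The standard normal mean of $Q$ is $-1/4$.

(b) The conditional density of $\psi_j$ with respect to $G$ is at most $Ce^{H(\psi)/2}$. By (13), it differs from one by at most $C\zeta(1+\psi)e^{H(\psi)/2}$. Since $0\le v\psi_j-\kappa_j\le v^2\psi_j^2$, (12) gives
$$\mathbb E_{v,z}\kappa_j=v+O(v\zeta),\qquad \mathbb E_{v,z}\kappa_j^i\le Cv^i\quad(i\le4).$$
The claims follow from the moments of $N(\kappa_jz,\kappa_j)$ and the boundedness of $vz^2$.

(c) For arbitrary $v$ and $z$, let $V=z^2/\{2(1+v\psi_j)\}+\frac12\log(1+v\psi_j)$. The conditional density of $\psi_j$ is $e^{D_v(z)-V}$, so $\mathbb E_{v,z}e^V=e^{D_v(z)}$. Jensen's inequality gives $\mathbb E_{v,z}V\le D_v(z)$. Hence
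$$\mathbb E_{v,z}(\theta_j-z)^2=\mathbb E_{v,z}\Big[\kappa_j+\frac{z^2}{(1+v\psi_j)^2}\Big]\le1+2D_v(z).\qquad∎$$
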